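\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\av}{\mathsf{A}}
\newcommand{\sav}{\widehat{\mathsf{A}}}
\newcommand{\Lq}[1]{\big\|\,#1\,\big\|_{L_q}}
\def\vPhi{\bm{\Phi}}
\def\vD{\mathbf{D}}\def\vF{\mathbf{F}}\def\vS{\mathbf{S}}\def\vU{\mathbf{U}}\def\vW{\mathbf{W}}
\def\va{\mathbf{a}}\def\vb{\mathbf{b}}\def\vf{\mathbf{f}}\def\vg{\mathbf{g}}\def\vh{\mathbf{h}}
\def\vr{\mathbf{r}}\def\vu{\mathbf{u}}\def\vv{\mathbf{v}}\def\vw{\mathbf{w}}
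\def\vx{\mathbf{x}}\def\vy{\mathbf{y}}\def\vz{\mathbf{z}}

\begin{document}
\title{Kronecker Fast Johnson-Lindenstrauss Transforms\\ with the Optimal Number of Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kronecker fast Johnson-Lindenstrauss transform (KFJLT) mixes each of the $d$ modes of a tensor with a randomized FFT and then keeps $m$ of the $N$ entries. Jin, Kolda and Ward showed that about $\eps^{-2}\log^{2d-1}(p)\log N$ rows embed $p$ points with distortion $1\pm\eps$. Bamberger, Krahmer and Ward lowered the exponent $2d-1$ to $d$. We prove that if each mode is mixed three times instead of once, then
\[
m=O_d\big(\eps^{-2}\log p+\eps^{-1}\log^d p\big)
\]
rows suffice, after modes shorter than about $\log^3p$ are padded with zeros. The bound has no other logarithms and does not depend on $N$. For long modes it is optimal among all sketches whose rows are Kronecker vectors, and for real sketches at fixed distortion we also obtain the optimal leading constant. Our theorem fails with one or two rounds of mixing. For the original one-round transform, we replace $\log^dp$ by essentially $(2\log(p)/d)^d$, with a constant in front that does not depend on $d$.
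\end{abstract}

\section{Introduction}
A Johnson-Lindenstrauss transform (JLT) replaces high-dimensional points by short sketches with nearly the same Euclidean norms \cite{JL}. Fast versions compute these sketches with the FFT \cite{AC}. For points in a tensor product space, even one pass over the coordinates may be too expensive, and the sketch of a Kronecker vector should be computed from its factors. This is possible when the rows of the sketching matrix are themselves Kronecker vectors. We determine how many such rows are needed, and we show that a fast transform attains this number.

\subsection{Review of JLT and KFJLT}
Let $\sE\subset\R^N$ be a set of $p$ points. The aim is to draw an $m\times N$ matrix $\vPhi$, without knowledge of $\sE$, so that with probability at least $1-\eta$,
\begin{equation}\label{eq:jl}
(1-\eps)\|\vx\|_2^2\le\|\vPhi\vx\|_2^2\le(1+\eps)\|\vx\|_2^2\quad\text{for all }\vx\in\sE.
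\end{equation}
Call an $n\times n$ unitary matrix \emph{flat} if all its entries have modulus $n^{-1/2}$. The discrete Fourier and Walsh-Hadamard matrices are examples. For $N=\prod_{k=1}^dn_k$ with all $n_k\ge2$, the KFJLT of degree $d$ is
\begin{equation}\label{eq:kfjlt}
\vPhi=\sqrt{\frac Nm}\;\vS\bigotimes_{k=d}^1(\vF_k\vD_{\xi_k}).
\end{equation}
Here $\vF_k$ is flat of size $n_k$, the $\vD_{\xi_k}$ are independent diagonal matrices of random signs, and $\vS$ independently selects $m$ random rows. The transform was proposed for CP tensor decomposition in \cite{BBK}. Jin, Kolda and Ward \cite[Theorem 2.1]{JKW} proved that, for $p\ge N$, it satisfies \eqref{eq:jl} with probability at least $1-\eta-2^{-\Omega(\log N)}$ once
\begin{equation}\label{eq:jkw}
m\gtrsim\eps^{-2}\log^{2d-1}\Big(\frac{dp}\eta\Big)\log^4\Big(\frac{\log^d(dp/\eta)}{\eps}\Big)\log N.
\end{equation}

\subsection{Our contribution: the optimal number of rows}
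We allow the mixing step to be repeated with fresh signs. The \emph{$\ell$-round KFJLT} is
\begin{equation}\label{eq:rounds}
\vPhi=\sqrt{\frac Nm}\;\vS\bigotimes_{k=d}^1\vW_k,\qquad
\vW_k=(\vF_k\vD_{\xi_{k,\ell}})\cdots(\vF_k\vD_{\xi_{k,1}}).
\end{equation}
The case $\ell=1$ is \eqref{eq:kfjlt}. We improve \eqref{eq:jkw} both for $\ell=3$ and for $\ell=1$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\caption{Sufficient numbers of rows for constant $\eta$ and $p\ge N$. The constant $C$ is universal, $C_d$ depends on $d$, and $C_{d,\eps}$ depends on $d$ and $\eps$.}\label{tab}
\medskip
\begin{tabular}{lcl}
\toprule
Source & Rounds & Rows\\
\midrule
\cite{JKW} & 1 & $C_d\,\eps^{-2}\log^{2d-1}(p)\,\log^4(\eps^{-1}\log p)\,\log N$\\
\cite{BKW} with \cite{BDJR} & 1 & $C_d\,\eps^{-2}\log^{d}(p)\,\log^2(\eps^{-1}\log p)\,\log N$\\
\cite{BKW} with \cite{BIK} & 1 & $C_{d,\eps}\log^{d}(p)\,\log(\log p)\,\log N$\\
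Theorem~\ref{thm:one} & 1 & $C\eps^{-2}M\log^2(M/\eps)\log N$, \ $M\le e^2\big(\tfrac2d\log(CN^2p)\big)^d$\\
Theorem~\ref{thm:main} & 3 & $C^d\big(\eps^{-2}\log p+\eps^{-1}(\tfrac1d\log p)^d\big)$\\
\bottomrule
\end{tabular}
\end{table}

For fixed $d\ge2$, three rounds save a factor of order $\min\{\eps^{-1},\log^{d-1}p\}$ over the earlier bounds, in addition to removing $\log N$ and the smaller logarithms. No analysis of the one-round transform could give this saving, since that transform needs at least order $\eps^{-2}\log^dp$ rows (Section~\ref{sec:fewer}).

\subsection{Related work}
The closest work is that of Bamberger, Krahmer and Ward \cite{BKW}. Extending \cite{KW}, they show that Kronecker signs turn a matrix with the restricted isometry property (RIP) of order about $2\log^d(p/\eta)$ and level $\eps/C_d$ into a JLT. They also show that the exponent $d$ cannot be lowered. Their theorem can be combined with the RIP bound of Brugiapaglia, Dirksen, Jung and Rauhut \cite{BDJR}, or with the recent one of Burstein, Iosevich and Krause \cite{BIK}. Malik and Becker \cite{MB} analyze \eqref{eq:kfjlt} on Kronecker vectors.

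Ahle and Knudsen \cite{AK}, see also \cite{AKK}, consider dense sketches whose rows are independent Kronecker products of subgaussian vectors. They show that $O_d(\eps^{-2}\log p+\eps^{-1}\log^dp)$ rows suffice, and that this is tight for Rademacher factors. Such a sketch costs order $m\sum_kn_k$ operations per Kronecker vector. Their bound for the fast construction is about $\eps^{-2}\log^{d+1}p$. Theorem~\ref{thm:main} obtains the row count of the dense construction from FFTs. Subspace embeddings for the dense construction are studied in \cite{BM}. The recursive sketches of \cite{AK,AKK} avoid the exponential dependence on $d$, and a second JLT can always shorten a sketch further. In both cases the rows are no longer Kronecker vectors.

Repeated mixing is a familiar device when $d=1$; see \cite{AL} and the recent papers \cite{SX,Y}. Our $\ell_r$ estimates in one mode follow the iteration of Ailon and Liberty \cite{AL}. We separate the largest entries of a vector as in \cite{KW}, and we pass from one mode to $d$ modes by Minkowski's inequality, as for the generalized Khintchine inequality of \cite{AK}. The additional ingredient is Lemma~\ref{lem:rows}, by which any small set of rows of $\vW_k$ obeys almost the same moment bound as independent Gaussian rows. The proof of Theorem~\ref{thm:one} uses the perceptron argument \cite{Nov} and counts records of corrections. Such records are also counted in \cite{BIK}, there to prove the RIP.

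\subsection{Organization of the paper}
Section~\ref{sec:main} states the results. Section~\ref{sec:dim} derives the two upper bounds from Propositions~\ref{prop:mom} and~\ref{prop:split}, which are proved in Section~\ref{sec:props}. Section~\ref{sec:lower} contains the lower bounds.

\subsection{Notation}
Logarithms are natural. We write $\|\vz\|_r$ for the $\ell_r$ norm, $\vz(I)$ for the restriction of $\vz$ to an index set, and $\|\vz\|_{(a)}=\max_{|I|\le a}\|\vz(I)\|_2$. The entrywise product is $\circ$. For a random variable, $\|X\|_{L_q}=(\E|X|^q)^{1/q}$. A Rademacher vector has independent uniform $\pm1$ entries.

The list of rows selected by $\vS$ is $\Omega$. It is either a uniform $m$-subset of $[N]$ (\emph{distinct rows}) or $m$ independent uniform draws (\emph{independent rows}). For a function $\phi$ on $[N]$, put
\[
\av\phi=\frac1N\sum_{\omega\in[N]}\phi(\omega),\qquad \sav\phi=\frac1m\sum_{\omega\in\Omega}\phi(\omega).
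\]
Constants $C,c>0$ may change from line to line. They may depend on the parameter $\alpha$ where it is present, and are otherwise universal.

\section{Main results for KFJLT}\label{sec:main}
Our principal result is the following. The choice $\alpha=3$, or any larger $\alpha$, gives three rounds.

\begin{theorem}\label{thm:main}
Fix $\alpha>2$, and put $\ell=2\lceil1/(\alpha-2)\rceil+1$ and $\beta=e^{13/(\alpha-2)}$. There are constants $q_0,C_1,C_2$, depending only on $\alpha$, with the following property. Let $d\ge2$ and $\eps,\eta\in(0,1)$, and let $\sE\subset\R^N$ have $p$ points. Let $q$ be the least even integer with
\[
q\ge\max\Big\{q_0,\ \frac2d\log\frac{5p}\eta\Big\}.
\]
Suppose that $n_k\ge q^\alpha$ for all $k$. Then the $\ell$-round KFJLT with
\begin{equation}\label{eq:main}
m\ge C_1^d\,\big(\eps^{-2}q+\eps^{-1}q^d\big)
\end{equation}
distinct rows satisfies \eqref{eq:jl} with probability at least $1-\eta$. More precisely, for any $m\ge q^d$, with probability at least $1-\eta$ all nonzero $\vx\in\sE$ satisfy
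\begin{equation}\label{eq:twosided}
-C_2^d\sqrt{\frac qm}\ \le\ \frac{\|\vPhi\vx\|_2^2}{\|\vx\|_2^2}-1\ \le\ C_2^d\sqrt{\frac qm}+\frac{(\beta q)^d}m.
\end{equation}
\end{theorem}

\begin{remark}
The condition $n_k\ge q^\alpha$ can always be met by padding the modes with zeros; Section~\ref{sec:cost} gives the cost. If \eqref{eq:main} asks for more than $N$ rows, one keeps all rows and obtains an isometry. With independent rows the failure probability grows by at most $m^2/(2N)$, which bounds the chance of a repeated row.
\end{remark}

\begin{remark}
The proof of the left inequality in \eqref{eq:twosided} does not use $m\ge q^d$. Thus $C^d\eps^{-2}q$ rows already prevent any squared norm from shrinking below $1-\eps$ times its value.
\end{remark}

The next result concerns the transform of \cite{JKW} with no modification and no padding.

\begin{theorem}\label{thm:one}
Let $d\ge1$ and $\eps,\eta\in(0,1)$, and let $\sE\subset\R^N$ have $p$ points. Put
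\[
\lambda=\log\frac{12N^2p}\eta,\qquad M=e^2\prod_{k=1}^d\min\Big\{en_k,\ \frac{2\lambda}d\Big\}.
\]
For a universal constant $C$, the KFJLT \eqref{eq:kfjlt} with
\begin{equation}\label{eq:one}
m\ge C\eps^{-2}M\Big(\log^2\Big(\frac M\eps\Big)\log N+\log\frac1\eta\Big)
\end{equation}
independent rows satisfies \eqref{eq:jl} with probability at least $1-\eta$.
\end{theorem}

\begin{remark}
For fixed $d$, long modes and $p\ge N$, this has the same order as the combination of \cite{BKW} and \cite{BDJR}. The gain is in the degree, where a growing factor $C_d$ is replaced by one of the form $(C/d)^d$, and in the short modes, each of which contributes $en_k$ in place of $\log p$.
\end{remark}

The following lower bound applies to every sketch with Kronecker rows, whatever their distribution.

\begin{theorem}\label{thm:lower}
For each $\theta\in(0,1)$ there is $K\ge1$ such that the following holds. Let $d\ge2$ and $\eps,\eta\in(0,1/2]$. Suppose that $\Lambda=\log(p/(2\eta))\ge Kd$ and that $n_k\ge K\Lambda/\eps$ for all $k$. Let $\vPhi$ be a random $m\times N$ matrix whose rows are Kronecker vectors. If $\vPhi$ satisfies \eqref{eq:jl} with probability at least $1-\eta$ for every set of at most $p$ real Kronecker vectors, then
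\[
m\ge\frac{1-\eps}{2\eps}\Big((1-\theta)\frac{2\Lambda}{\nu d}\Big)^d,
\]
where $\nu=1$ for real $\vPhi$ and $\nu=2$ for complex $\vPhi$.
\end{theorem}

In this range, the general lower bound for JLTs \cite{KMN} also forces $m\ge c\eps^{-2}\Lambda$ if arbitrary point sets are to be embedded (Remark~\ref{rem:kmn}). So \eqref{eq:main} is optimal up to a factor $C^d$, jointly in $\eps$, $p$ and $\eta$. Taking Walsh-Hadamard factors and $\log N=o(\log p)$ shows that the constant $2$ in the definition of $M$ cannot be lowered either. At fixed distortion, the upper and lower bounds agree asymptotically.

\begin{corollary}\label{cor}
Fix $d\ge2$, $\eps\in(0,1/3]$ and $\eta\in(0,1/2]$. Let $p\to\infty$, and let the $n_k$ be powers of two with $\log n_k/\log\log p\to\infty$. The least number of rows of a real JLT for $p$ points whose rows are Kronecker vectors is
\[
(1+o(1))\,\frac{1-\eps}{2\eps}\Big(\frac{2\log p}d\Big)^d.
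\]
A scalar multiple of the three-round Walsh-Hadamard KFJLT attains this asymptotic value.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, fix $\alpha\ge3$ and $\theta>0$, and take $m=\lceil(1+\theta)\frac{1-\eps}{2\eps}(\beta q)^d\rceil\ge q^d$. By \eqref{eq:twosided}, the ratios $\|\vPhi\vx\|_2^2/\|\vx\|_2^2$ lie between $1-o(1)$ and $1+o(1)+\frac{2\eps}{(1-\eps)(1+\theta)}$. The quotient of these endpoints is eventually below $\frac{1+\eps}{1-\eps}$, so a deterministic rescaling gives \eqref{eq:jl}. Finally, $q=(1+o(1))\frac2d\log p$, and $(1+\theta)\beta^d\to1$ as $\theta\to0$ and $\alpha\to\infty$.
\end{proof}

\subsection{Preliminaries}
Kronecker products of unitary matrices are unitary, and those of flat matrices are flat. We cut a vector $\vx\in\CC^N$ along mode $d$ into \emph{slices} $\vx_1,\dots,\vx_{n_d}\in\CC^{N'}$, where $N'=N/n_d$. Slice $i$ of $(\vW_d\otimes\vW')\vx$ is then $\sum_j\vW_d(i,j)\,\vW'\vx_j$. Inductions on $d$ use Minkowski's inequality in the form
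\begin{equation}\label{eq:mink}
\Big\|\Big(\sum_i|X_i|^r\Big)^{1/r}\Big\|_{L_q}\le\Big(\sum_i\|X_i\|_{L_q}^r\Big)^{1/r},\qquad q\ge r\ge1,
\end{equation}
which holds on any measure space.

\subsection{Cost when applied to Kronecker vectors}\label{sec:cost}
To sketch a Kronecker vector, one applies $\vW_k$ to its $k$th factor and multiplies $d$ numbers for each sampled row. With FFTs and constant $\ell$ this takes $O(\sum_kn_k\log n_k+dm)$ operations. This is the same expression as for \eqref{eq:kfjlt}, now with a smaller $m$.

Padding adds $O(dq^\alpha\log q)$ operations. This is $O(dm)$ with three rounds when $d\ge4$, and with five rounds ($\alpha=5/2$) when $d=3$. For $d=2$ and short modes the padding can dominate, although $\alpha$ may be taken arbitrarily close to $2$. A general vector costs $O(N\log N)$ operations, with $N$ the padded dimension.

\section{Bounding the embedding dimension in Theorems~\ref{thm:main} and~\ref{thm:one}}\label{sec:dim}

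\subsection{Background review}
Let $\gamma_q$ be the $L_q$ norm of a standard real Gaussian. For real $q\ge2$, the Stirling bound $\Gamma(t+\frac12)\le\sqrt{2\pi}(t/e)^t$ gives
\begin{equation}\label{eq:gamma}
\gamma_q^2\le2^{1/q}\,q/e\le q.
\end{equation}

\begin{lemma}[Khintchine's inequality \cite{Haa}]\label{lem:khin}
If $\xi$ is a Rademacher vector, $\vw\in\CC^n$ and $q\ge2$, then $\|\xi^\top\vw\|_{L_q}\le\gamma_q\|\vw\|_2$.
\end{lemma}

The complex case follows from the real one by \eqref{eq:mink}. By Cauchy-Schwarz, $\gamma_q$ may also be replaced by $\sqrt n$. For $\zeta=\bigotimes_{k=d}^1\xi_k$, apply this to $\xi_d$ with the other signs fixed, use \eqref{eq:mink} over the slices, and induct. As in \cite[Lemma 2]{AK}, this gives
\begin{equation}\label{eq:tkhin}
\|\zeta^\top\vv\|_{L_q}^2\le\|\vv\|_2^2\prod_{k=1}^d\min\{n_k,\gamma_q^2\}.
\end{equation}

\begin{lemma}[Talagrand's convex concentration; see {\cite[Theorem 6.10]{BLM}}]\label{lem:tal}
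Let $f$ be a seminorm on $\R^n$ with $f(\vh)\le\sigma\|\vh\|_2$ for all $\vh$. For a Rademacher vector $\xi$ and $q\ge2$,
\[
\|f(\xi)\|_{L_q}\le\E f(\xi)+C\sqrt q\,\sigma.
\]
\end{lemma}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Suppose that $0\le\phi\le\tau$ and $\av\phi^2\le B^2$. For $u>0$, with probability at least $1-2e^{-u}$,
\[
|\sav\phi-\av\phi|\le B\sqrt{2u/m}+\tau u/m.
\]
\end{lemma}

This also holds for distinct rows, by Hoeffding's comparison theorem \cite[Theorem 4]{Hoe}. The following RIP estimate is needed only for Theorem~\ref{thm:one}.

\begin{proposition}[From Theorem 1.1 of \cite{BDJR}]\label{prop:rip}
Let $\vU\in\CC^{N\times N}$ be flat, $M\ge2$ and $\eps\in(0,1)$. Take $m\ge C\eps^{-2}M\log^2(M/\eps)\log N$ independent rows. With probability at least $1-2\exp(-c\eps^2m/M)$,
\[
\Big|\frac Nm\|\vS\vU\va\|_2^2-\|\va\|_2^2\Big|\le\frac\eps4\quad\text{whenever }\|\va\|_2\le1\text{ and }\|\va\|_1\le\sqrt M.
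\]
\end{proposition}

\subsection{Concentration inequalities}
Theorem~\ref{thm:main} rests on two properties of the mixed vector. Few of its entries are large, and a small set of entries carries little more energy than the Khintchine bound allows for a single entry.

\begin{proposition}\label{prop:mom}
Let $\alpha,\ell$ be as in Theorem~\ref{thm:main}, let $q\ge2\alpha$ be an even integer, and let $n_k\ge q^\alpha$ for all $k$. For a unit vector $\vx\in\CC^N$, put $\vy=\sqrt N\big(\bigotimes_{k=d}^1\vW_k\big)\vx$. Then
\begin{equation}\label{eq:flat}
\Lq{(\av|\vy|^{2\alpha})^{1/(2\alpha)}}\le C^d.
\end{equation}
Moreover, for every integer $J\ge1$ and every fixed $I\subset[N]$ with $|I|\le J$,
\begin{equation}\label{eq:few}
\E\|\vy(I)\|_2^q\le q^J\kappa_J^{dq},\qquad\text{where }\kappa_J=\gamma_q\big(1+C\sqrt{J/q}\big).
\end{equation}
\end{proposition}

Theorem~\ref{thm:one} rests on a splitting of $\vD_\zeta\vx$ into a nearly sparse part and a part whose transform is uniformly small. The splitting needs only a Khintchine inequality for $\zeta$, which is why no further factor depending on $d$ is lost in it.

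\begin{proposition}\label{prop:split}
Let $q\ge2$, and let $\zeta\in\{-1,1\}^N$ be any random vector with $\|\zeta^\top\vv\|_{L_q}\le\kappa\|\vv\|_2$ for all $\vv\in\R^N$. Let $\vU$ be flat, let $\vx\in\R^N$ be a unit vector, and let $M>0$. With probability at least $1-4N(e^2\kappa^2/M)^{q/2}$, we can write $\vD_\zeta\vx=\va+\vb$ with
\[
\|\va\|_2\le1,\qquad\|\va\|_1\le\sqrt M,\qquad N\|\vU\vb\|_\infty^2\le\frac{2M\log(4N)}q.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The first assertion follows from \eqref{eq:twosided}: for $C_1$ large, \eqref{eq:main} makes each error term at most $\eps/2$. To prove \eqref{eq:twosided}, take $q_0\ge2\alpha$ and put $\delta=e^{-dq/2}\le\eta/(5p)$. It suffices to treat one unit vector $\vx$ with failure probability $5\delta$. Let $Y(\omega)=|\vy(\omega)|^2$, so that $\av Y=1$ and $\|\vPhi\vx\|_2^2=\sav Y$.

By \eqref{eq:flat} and Markov's inequality, with probability at least $1-\delta$ the signs satisfy
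\begin{equation}\label{eq:good}
\av Y^\alpha\le B^\alpha,\qquad B=(eC^2)^d.
\end{equation}
Put $\tau=B\sqrt{m/q}$, and call $\omega$ \emph{heavy} if $Y(\omega)>\tau$.

\medskip\noindent\emph{1. The entries that are not heavy.}
Fix signs satisfying \eqref{eq:good}, and let $Y'=Y\mathbf 1_{\{Y\le\tau\}}$. Since $\alpha>2$, we have $\av Y^2\le B^2$. Hence $0\le1-\av Y'\le B^2/\tau=B\sqrt{q/m}$. Lemma~\ref{lem:bern} with $u=dq/2$ shows that, except with probability $2\delta$,
\begin{equation}\label{eq:light}
|\sav Y'-1|\le\Big(1+\sqrt d+\frac d2\Big)B\sqrt{\frac qm}\le C_2^d\sqrt{\frac qm}.
\end{equation}
As $Y\ge Y'$, this proves the left inequality in \eqref{eq:twosided}.

\medskip\noindent\emph{2. The number of heavy samples.}
Keep the signs fixed. By \eqref{eq:good}, the proportion $\pi$ of heavy indices is at most $(q/m)^{\alpha/2}$. Since $m\ge q^d\ge q^2$,
\[
m\pi\le q\,(q/m)^{(\alpha-2)/2}\le q\,m^{-(\alpha-2)/4}.
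\]
Define the deterministic integer
\[
J=\Big\lfloor\frac{4dq}{(\alpha-2)\log m}\Big\rfloor.
\]
Any $J+1$ specified draws are all heavy with probability at most $\pi^{J+1}$. So the probability that $\Omega$ contains more than $J$ heavy indices is at most
\[
\frac{(m\pi)^{J+1}}{(J+1)!}\le\frac{q^{J+1}}{(J+1)!}\,m^{-(\alpha-2)(J+1)/4}\le e^qe^{-dq}\le\delta.
\]

\medskip\noindent\emph{3. The energy of any $J$ samples.}
This step is not needed if $J=0$. Otherwise, fix $\Omega$ and let the signs be random, with no conditioning on \eqref{eq:good}. From $m\ge q^d$ we get $J/q\le4/((\alpha-2)\log q)$. By \eqref{eq:gamma}, we can therefore choose $q_0$, depending only on $\alpha$, so that
\[
\kappa_J^2\le e^{1/(\alpha-2)}\,q/e.
\]
There are at most $m^J$ nonempty sets $I\subset\Omega$ with $|I|\le J$, and $(mq)^J\le m^{3J/2}\le e^{6dq/(\alpha-2)}$. By \eqref{eq:few} and Markov's inequality,
\[
\PP\Big(\max_{I\subset\Omega,\,|I|\le J}\|\vy(I)\|_2^2>(\beta q)^d\Big)
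\le(mq)^J\Big(\frac{\kappa_J^2}{\beta q}\Big)^{dq/2}
\le\Big(\frac{e^{13/(\alpha-2)}}{e\beta}\Big)^{dq/2}=\delta.
\]

The exceptional events have total probability at most $5\delta$. Outside them, the heavy samples contribute at most $(\beta q)^d/m$ to $\sav Y$. Adding this to \eqref{eq:light} gives the right inequality in \eqref{eq:twosided}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}
We may assume that the points are unit vectors. Write $\vPhi=\sqrt{N/m}\,\vS\vU\vD_\zeta$, with $\vU=\bigotimes_k\vF_k$ and $\zeta=\bigotimes_k\xi_k$. Put $q=2\lambda/d$. Since $N\ge2^d$, we have $q\ge4\log2>e$, and hence $\log M\ge d$. By \eqref{eq:gamma} and \eqref{eq:tkhin}, Proposition~\ref{prop:split} applies with
\[
\kappa^2=2^{d/q}\prod_k\min\{n_k,q/e\}=2^{d/q}e^{-d-2}M.
\]
Its failure probability is at most $4N2^{d/2}e^{-\lambda}\le\eta/(3p)$. Fix $\zeta$ for which every point of $\sE$ has a splitting, and fix these splittings. For one point, put
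\[
\vy=\sqrt N\vU\vD_\zeta\vx,\qquad\vz=\sqrt N\vU\va,\qquad\phi=|\vy|^2-|\vz|^2,\qquad\sigma=\frac{dM\log(4N)}\lambda.
\]
Entrywise, $|\vy-\vz|^2\le\sigma$, and therefore $\phi^2\le2\sigma(|\vy|^2+|\vz|^2)$.

We use a standard self-normalized estimate (compare \cite{BT}). The inequality $e^{t-t^2/2}\le1+t+t^2/2$ holds for all real $t$. For real $\mu$, it gives
\[
\E\exp\big(m\mu\,\sav\phi-\tfrac12m\mu^2\,\sav\phi^2\big)\le\exp\big(m\mu\,\av\phi+\tfrac12m\mu^2\,\av\phi^2\big).
\]
Take $\mu=\pm\eps/(20\sigma)$. By Markov's inequality, except with probability $2e^{-\lambda}\le\eta/(3p)$,
\begin{equation}\label{eq:self}
|\sav\phi-\av\phi|\le\frac\eps{40\sigma}\big(\sav\phi^2+\av\phi^2\big)+\frac{20\sigma\lambda}{\eps m}.
\end{equation}
The last term is at most $\eps/4$, by \eqref{eq:one} and $d\le\log M$. By Proposition~\ref{prop:rip}, except with probability $\eta/3$, we also have $\big|\sav|\vz|^2-\av|\vz|^2\big|\le\eps/4$ for all points at once.

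Let $\Delta=\big|\sav|\vy|^2-1\big|$ be the distortion of $\vx$. On the events above, $\sav\phi^2+\av\phi^2\le2\sigma(\Delta+5)$. Then \eqref{eq:self} gives
\[
\Delta\le\frac\eps4+\frac{\eps(\Delta+5)}{20}+\frac\eps4\le\frac{3\eps}4+\frac\Delta{20},
\]
so $\Delta\le\eps$. The failure probabilities, taken over all points, sum to at most $\eta$.
\end{proof}

\section{Bounding the moments and the probability in Propositions~\ref{prop:mom} and~\ref{prop:split}}\label{sec:props}

\subsection{Proof ingredients}
In this subsection we work in one mode, with a flat matrix $\vF$ of size $n\ge2$. We begin with the effect of one round.

\begin{lemma}\label{lem:round}
Let $\vz\in\CC^n$ be a unit vector, $\xi$ a Rademacher vector, and $q\ge2$.
\begin{enumerate}
\item[(a)] If $a,b>2$ and $1/a+1/b=1/2$, then
\[
\Lq{\|\vF\vD_\xi\vz\|_a}\le n^{-1/b}\big(\sqrt a+C\sqrt q\,\|\vz\|_b\big).
\]
\item[(b)] If $a,b$ are positive integers with $ab\le n$, then
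\[
\Lq{\|\vF\vD_\xi\vz\|_{(a)}}\le C\sqrt{\frac{a\log n}n}+C\sqrt{\frac qb}\,\|\vz\|_{(b)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we bound the mean and the Lipschitz constant and then apply Lemma~\ref{lem:tal}. Each entry of $\vF\vD_\xi\vz$ is a Rademacher sum whose coefficient vector has norm $n^{-1/2}$.

(a) By Lemma~\ref{lem:khin}, the mean is at most $\sqrt a\,n^{1/a-1/2}=\sqrt a\,n^{-1/b}$. Let $1/a'=1-1/a=1/2+1/b$. Interpolation between $\|\vF\|_{1\to\infty}=n^{-1/2}$ and $\|\vF\|_{2\to2}=1$, followed by H\"older's inequality, gives
\[
\|\vF(\vh\circ\vz)\|_a\le n^{-1/b}\|\vh\circ\vz\|_{a'}\le n^{-1/b}\|\vh\|_2\|\vz\|_b.
\]

(b) The entries are subgaussian, so the mean is at most $\sqrt a\,\E\|\vF\vD_\xi\vz\|_\infty\le C\sqrt{a\log(n)/n}$. Write $\vz=\vz'+\vz''$, where $\vz'$ keeps the $b$ entries of largest modulus. Then $\|\vz''\|_\infty\le b^{-1/2}\|\vz\|_{(b)}$, and
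\[
\|\vF(\vh\circ\vz)\|_{(a)}\le\sqrt{a/n}\,\|\vh\circ\vz'\|_1+\|\vh\circ\vz''\|_2\le2b^{-1/2}\|\vz\|_{(b)}\|\vh\|_2.\qedhere
\]
\end{proof}

For the next two lemmas, let $r=2\alpha>4$ and $L=\lceil1/(\alpha-2)\rceil$. Let $q\ge r$ be an integer, and assume that $n\ge q^\alpha$. Let $\vW^{(t)}$ be the product of the first $t$ rounds, and let $\vW=\vW^{(2L+1)}$.

\begin{lemma}\label{lem:iter}
For every unit vector $\vz\in\CC^n$,
\[
\Lq{\|\vW\vz\|_r}\le Cn^{1/r-1/2},\qquad\Lq{\|\vW^{(2L-1)}\vz\|_{(q)}}\le Cq^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $\rho=q/\sqrt n$. Then $\rho\le q^{-(\alpha-2)/2}\le1$ and $\rho^L\le q^{-1/2}$. Below, Lemma~\ref{lem:round} is always applied conditionally on the earlier rounds.

Let $1/r+1/s=1/2$, so that $2<s<4$, and set $P_t=n^{1/s}\Lq{\|\vW^{(t)}\vz\|_r}$. Lemma~\ref{lem:khin} and \eqref{eq:mink} give $P_1\le\sqrt q$. Part (a) with $(a,b)=(s,r)$ gives
\[
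\Lq{\|\vW^{(t+1)}\vz\|_s}\le n^{-1/r}\big(2+C\sqrt q\,n^{-1/s}P_t\big).
\]
Since $\sqrt q\,n^{-1/r}\le1$, part (a) with $(a,b)=(r,s)$ now gives
\[
P_{t+2}\le\sqrt r+C\sqrt q\,n^{-1/r}\big(2+C\sqrt q\,n^{-1/s}P_t\big)\le C+C\rho P_t.
\]
Hence $P_{2L+1}\le C(1+\rho^L\sqrt q)\le C$, which is the first bound.

Next set $Q_t=\Lq{\|\vW^{(t)}\vz\|_{(q)}}$, $\mu=\sqrt{q\log(n)/n}$ and $b=\lfloor n/q\rfloor\ge n/(2q)$. Part (b) for the pair $(q,b)$ gives $Q_1\le C\mu+C\rho$. Using it first for $(b,q)$ and then for $(q,b)$, we obtain
\[
Q_{t+2}\le C\mu+C\rho\Big(\sqrt{\frac{\log n}q}+Q_t\Big)\le C\mu+C\rho Q_t.
\]
Hence $Q_{2L-1}\le C(\mu+\rho^L)$. The second bound follows because $q\mu^2\le n^{2/\alpha-1}\log n\le C$.
\end{proof}

If $\sqrt n\,\vW$ had independent standard Gaussian entries, the next inequality would hold with constant $\gamma_q$. For $J$ much smaller than $q$, the structured matrix does almost as well.

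\begin{lemma}\label{lem:rows}
Let $\vz_1,\dots,\vz_n\in\CC^n$, with at most $J$ of them nonzero, and let $Z^2=\sum_i\|\vz_i\|_2^2$. Then
\[
\Big\|\sqrt n\sum_{i=1}^n(\vW\vz_i)(i)\Big\|_{L_q}\le\gamma_q\big(1+C\sqrt{J/q}\big)Z.
\]
\end{lemma}

\begin{proof}
Write $\vW=\vF\vD_\xi\vF\vD_{\xi'}\vW^{(2L-1)}$ and $\vb_i=\vW^{(2L-1)}\vz_i$. Let $\vf_i$ be row $i$ of $\sqrt n\,\vF$. These vectors are orthogonal, and their entries have modulus one. The sum in the statement equals $\xi^\top\vw$, where
\[
\vw=\sum_i\vf_i\circ\vF(\xi'\circ\vb_i)
\]
is independent of $\xi$. By Lemma~\ref{lem:khin}, it suffices to show that $\Lq{\|\vw\|_2}\le(1+C\sqrt{J/q})Z$.

Condition on the $\vb_i$ and put $\Sigma=\sum_i\|\vb_i\|_{(q)}$. Split $\vb_i=\vb_i'+\vb_i''$, where $\vb_i'$ keeps the $q$ entries of largest modulus, and split $\vw=\vw'+\vw''$ accordingly. The triangle inequality gives $\|\vw'\|_2\le\Sigma$. For the other part,
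\[
\vw''=\sum_j\xi'(j)\;\vF(:,j)\circ\sum_i\vb_i''(j)\vf_i.
\]
Flatness of the columns of $\vF$ and orthogonality of the $\vf_i$ give
\[
\E_{\xi'}\|\vw''\|_2^2=\frac1n\sum_j\Big\|\sum_i\vb_i''(j)\vf_i\Big\|_2^2=\sum_{i,j}|\vb_i''(j)|^2\le Z^2.
\]
As a function of $\xi'$, the seminorm $\|\vw''\|_2$ has Lipschitz constant at most $\sum_i\|\vb_i''\|_\infty\le\Sigma/\sqrt q$. By Lemma~\ref{lem:tal}, the conditional $L_q$ norm of $\|\vw\|_2$ is at most $Z+C\Sigma$. Finally, Lemma~\ref{lem:iter} and Cauchy-Schwarz give
\[
\|\Sigma\|_{L_q}\le Cq^{-1/2}\sum_i\|\vz_i\|_2\le C\sqrt{J/q}\,Z.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mom}}
\begin{proof}
Now let $\vW=\bigotimes_{k=d}^1\vW_k=\vW_d\otimes\vW'$, and keep $r=2\alpha$. Let $C_0$ be the constant in the first bound of Lemma~\ref{lem:iter}, and let $\kappa_J$ be the factor in Lemma~\ref{lem:rows}. We prove by induction on $d$ that, for all $\vx\in\CC^N$ and all $\vu\in\CC^N$ with at most $J$ nonzero entries,
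\begin{align}
\Lq{\|\vW\vx\|_r}&\le C_0^dN^{1/r-1/2}\|\vx\|_2,\label{eq:ind1}\\
\Lq{\sqrt N\,\vu^\top\vW\vx}&\le\kappa_J^d\|\vu\|_2\|\vx\|_2.\label{eq:ind2}
\end{align}
Both are trivial for $d=0$, where $N=1$ and $\vW=1$. Let $\vx_j$ and $\vu_i$ denote the slices of $\vx$ and $\vu$.

For \eqref{eq:ind1}, define $\vv_\omega\in\CC^{n_d}$, for $\omega\in[N']$, by $\vv_\omega(j)=(\vW'\vx_j)(\omega)$. Then $\|\vW\vx\|_r^r=\sum_\omega\|\vW_d\vv_\omega\|_r^r$. Given $\vW'$, Lemma~\ref{lem:iter} and \eqref{eq:mink} bound the conditional $L_q$ norm of $\|\vW\vx\|_r$ by
\[
C_0n_d^{1/r-1/2}\Big(\sum_\omega\|\vv_\omega\|_2^r\Big)^{1/r}\le C_0n_d^{1/r-1/2}\Big(\sum_j\|\vW'\vx_j\|_r^2\Big)^{1/2}.
\]
The inequality here is \eqref{eq:mink} for counting measure on $[N']$. Taking the $L_q$ norm over $\vW'$, and using \eqref{eq:mink} and the induction hypothesis, proves \eqref{eq:ind1}. This is \eqref{eq:flat}.

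For \eqref{eq:ind2}, define $\vz_i\in\CC^{n_d}$ by $\vz_i(j)=\sqrt{N'}\,\vu_i^\top\vW'\vx_j$. Then
\[
\sqrt N\,\vu^\top\vW\vx=\sqrt{n_d}\sum_i(\vW_d\vz_i)(i).
\]
At most $J$ of the $\vz_i$ are nonzero, and each $\vu_i$ has at most $J$ nonzero entries. Apply Lemma~\ref{lem:rows} given $\vW'$, then \eqref{eq:mink}, and then the induction hypothesis. The $L_q$ norm is at most
\[
\kappa_J\Big(\sum_{i,j}\|\vz_i(j)\|_{L_q}^2\Big)^{1/2}\le\kappa_J^d\Big(\sum_{i,j}\|\vu_i\|_2^2\|\vx_j\|_2^2\Big)^{1/2}=\kappa_J^d\|\vu\|_2\|\vx\|_2.
\]

It remains to deduce \eqref{eq:few}. Let $|I|=j\ge1$ and $q=2h$, and let $\vu$ be uniform on the unit sphere of $\CC^I$. For fixed $\vy$,
\[
\|\vy(I)\|_2^{2h}=\binom{h+j-1}{j-1}\,\E_{\vu}|\vu^\top\vy(I)|^{2h}.
\]
The binomial coefficient is at most $(h+1)^{j-1}\le q^J$. Take expectations over the signs and apply \eqref{eq:ind2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:split}}
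\begin{proof}
List the $4N$ vectors $\pm\operatorname{Re}(\vf)\circ\vx$ and $\pm\operatorname{Im}(\vf)\circ\vx$, where $\vf$ runs over the rows of $\sqrt N\vU$. Each has norm at most one. Put
\[
T=\Big\lceil\frac q{\log(4N)}\Big\rceil,\qquad\theta=\sqrt{\frac MT},\qquad\mathcal K=\{\vh\in\R^N:\|\vh\|_\infty\le1,\ \|\vh\|_2^2\le M\}.
\]
Start from $\vh_0=0$ and do the following for $t=0,\dots,T-1$. If $\langle\zeta-\vh_t,\vv\rangle\le\theta$ for every listed $\vv$, stop. Otherwise let $\vv_t$ be the first listed vector that violates this, and let $\vh_{t+1}$ be the Euclidean projection of $\vh_t+\theta\vv_t$ onto $\mathcal K$.

If the procedure stops at time $t$, take $\va=\vh_t\circ\vx$ and $\vb=(\zeta-\vh_t)\circ\vx$. The bounds on $\va$ hold because $\vh_t\in\mathcal K$. The stopping rule gives $N\|\vU\vb\|_\infty^2\le2\theta^2\le2M\log(4N)/q$.

Otherwise the procedure produces a record $(\vv_0,\dots,\vv_{T-1})$. There are at most $(4N)^T\le4Ne^q$ records. Fix one that has positive probability, let $G$ be the event that it occurs, and put $\bar\zeta=\E[\zeta\mid G]$. The record determines all the $\vh_t$. Averaging over $G$ therefore gives $\langle\bar\zeta-\vh_t,\vv_t\rangle>\theta$ for every $t<T$.

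Suppose that $\|\bar\zeta\|_2^2\le M$. Then $\bar\zeta\in\mathcal K$, so projecting onto $\mathcal K$ does not increase the distance to $\bar\zeta$. Hence
\[
\|\vh_{t+1}-\bar\zeta\|_2^2\le\|\vh_t-\bar\zeta\|_2^2-2\theta\langle\bar\zeta-\vh_t,\vv_t\rangle+\theta^2<\|\vh_t-\bar\zeta\|_2^2-\theta^2.
\]
Summing over $t$ gives $\|\bar\zeta\|_2^2>T\theta^2=M$, a contradiction. Thus $\|\bar\zeta\|_2>\sqrt M$. With the fixed unit vector $\vu=\bar\zeta/\|\bar\zeta\|_2$, H\"older's inequality yields
\[
\sqrt M<\E[\zeta^\top\vu\mid G]\le\kappa\,\PP(G)^{-1/q}.
\]
So $\PP(G)\le(\kappa^2/M)^{q/2}$, and summing over the records completes the proof.
\end{proof}

\section{Lower bounds and further discussions}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $\vg=\bigotimes_k\vg_k$, where the $\vg_k\in\R^{n_k}$ are independent standard Gaussian vectors. Call a vector \emph{bad} for a matrix if it violates the inequalities in \eqref{eq:jl}. Put $\delta=e^{-\Lambda}=2\eta/p$. Suppose that $\vg$ were bad with probability greater than $\delta$ for almost every realization of $\vPhi$. Then $p$ independent copies of $\vg$ would contain a bad vector with probability at least $1-e^{-2\eta}>\eta$, contrary to the hypothesis. We may therefore fix a realization $\vPhi$ with $\PP(\vg\text{ is bad})\le\delta$.

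The vector $\vg/\|\vg\|_2$ has covariance $\mathbf I/N$, so $\|\vPhi\|_F^2\ge(1-\eps)(1-\delta)N$. Let $\bigotimes_k\vr_k$ be a longest row. Choose real unit vectors $\vu_k$ with $|\vr_k^\top\vu_k|^2\ge\|\vr_k\|_2^2/\nu$, by normalizing the longer of the real and imaginary parts of $\vr_k$. Then $\vu=\bigotimes_k\vu_k$ satisfies
\begin{equation}\label{eq:row}
\|\vPhi\vu\|_2^2\ge\frac{(1-\eps)(1-\delta)N}{\nu^dm}.
\end{equation}

Put $t=(1-\theta/2)\,2\Lambda/d$. For $\sigma\in\{-1,1\}^d$, let $\vg^\sigma=\bigotimes_k(\vg_k+\sigma_k\sqrt t\,\vu_k)$. Consider the log-likelihood ratio of the shifted factors against the unshifted ones. Under the shifted law it is Gaussian, with mean $dt/2=(1-\theta/2)\Lambda$ and variance $dt\le2\Lambda$. Splitting according to whether it exceeds $(1-\theta/4)\Lambda$ gives
\[
\PP(\vg^\sigma\text{ is bad})\le e^{(1-\theta/4)\Lambda}\delta+e^{-\theta^2\Lambda/64}\le2e^{-\theta^2\Lambda/64}.
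\]
So, except with probability $\delta'=2^{d+2}e^{-\theta^2\Lambda/64}$, neither $\vg$ nor any $\vg^\sigma$ is bad.

Expand $\vPhi\vg^\sigma$ in the orthogonal monomials $\prod_{k\in I}\sigma_k$, $I\subset[d]$, and keep the terms $I=\emptyset$ and $I=[d]$. On the event just described, averaging over $\sigma$ gives
\[
(1+\eps)\prod_k(\|\vg_k\|_2^2+t)\ge\E_\sigma\|\vPhi\vg^\sigma\|_2^2\ge(1-\eps)\|\vg\|_2^2+t^d\|\vPhi\vu\|_2^2.
\]
The random variable $X=(1+\eps)\prod_k(\|\vg_k\|_2^2+t)-(1-\eps)\|\vg\|_2^2$ is always nonnegative. Since $\sum_kt/n_k\le2\eps/K\le1$, it follows that
\[
(1-\delta')\,t^d\|\vPhi\vu\|_2^2\le\E X\le N\big((1+\eps)e^{2\eps/K}-1+\eps\big)\le2\eps N(1+3/K).
\]
Combining this with \eqref{eq:row} gives
\[
m\ge\frac{(1-\delta)(1-\delta')}{1+3/K}\cdot\frac{1-\eps}{2\eps}\Big(\frac t\nu\Big)^d.
\]
As $\Lambda\ge Kd$, the first factor is at least $(1-\theta)/(1-\theta/2)$ once $K$ is large in terms of $\theta$ alone. The theorem follows.
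\end{proof}

\begin{remark}\label{rem:kmn}
Kane, Meka and Nelson \cite{KMN} show that, for a real $m\times N$ matrix with $N>2m$ and $\eps$ below a universal constant, a uniform unit vector is bad with probability at least $\exp(-C(\eps^2m+1))$. The first paragraph of the proof above turns this into $m\ge c\min\{N,\eps^{-2}\Lambda\}$ for arbitrary sets of $p$ points. A complex matrix is treated by stacking its real and imaginary parts. In Theorem~\ref{thm:lower} we have $N\ge\eps^{-2}\Lambda$, so $m\ge c\eps^{-2}\Lambda$. For larger $\eps$, this follows from Theorem~\ref{thm:lower} itself.
\end{remark}

\subsection{Three rounds vs fewer rounds}\label{sec:fewer}
Fix $d\ge2$. Let all $n_k$ equal a power of two $n$, and let $\vF$ be the discrete Fourier or Walsh-Hadamard matrix. Let $H$ be a subgroup of order $s\ge2$ of the underlying group, and let $H^\perp$ be its annihilator. Then $\vF$ maps the normalized indicator of $H$ to that of $H^\perp$.

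\emph{One round.} We use the subgroup example of \cite{BKW}. Let $\sE$ consist of the Kronecker vectors whose factors equal $\pm s^{-1/2}$ on $H$ and vanish elsewhere. There are at most $p=2^{ds}$ of them. Whatever the signs, some $\vx\in\sE$ makes $\vD_\zeta\vx$ the normalized indicator of $H^d$. For this point, $\|\vPhi\vx\|_2^2=X/\E X$, where $X$ counts the sampled rows in $(H^\perp)^d$ and $\E X=m/s^d$.

If $\E X\le1/2$, then $X=0$ with probability at least $1/2$. Otherwise, for $m\le N/2$, the variance of $X$ is comparable to $\E X$ and its fourth central moment is $O((\E X)^2)$. By the Paley-Zygmund inequality, $|X-\E X|\ge c\sqrt{\E X}$ with probability at least $c$. For a small constant $\eta$, one round therefore requires
\[
m\ge c\min\big\{N,\ \eps^{-2}(\log_2(p)/d)^d\big\}.
\]

\emph{Two rounds.} Take $n=s^4$ and a single Kronecker vector $\vx$. Its first factor is the normalized indicator of $H$, and its other factors are the indicator of the identity element. With probability $2^{-s}$, the first-round signs of mode one equal $1$ on $H$. The first factor after two rounds is then constant on $H$, and $\sqrt n$ times its value there is a normalized sum of $n/s$ independent signs. In every other mode, $\sqrt n$ times the entry at the identity is a normalized sum of $n$ independent signs.

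Each of these sums is at least $\sqrt s$ with probability at least $e^{-Cs}$, by the standard lower bound for binomial tails. So, with probability at least $e^{-Cds}$, there are $s$ indices with $|\vy(\omega)|^2\ge s^d$. Put $j=\min\{m,\lfloor s/\log N\rfloor\}$. The first $j$ sampled rows all lie among these indices with probability at least $N^{-j}\ge e^{-s}$, and then $\|\vPhi\vx\|_2^2\ge js^d/m$. For large $s$ and $\eta=e^{-C'ds}$ with $C'$ a large constant, two rounds therefore require
\[
m\ge c\,s^{d+1}/(d\log s).
\]
Here $q\asymp s$, so three rounds need only $O_d(s^d)$ rows at constant distortion. Three is thus the least number of rounds for which Theorem~\ref{thm:main} can hold.

\begin{thebibliography}{99}\small
\bibitem{AKK} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. \emph{SODA}, 2020.
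\bibitem{AK} T.~D. Ahle and J.~B.~T. Knudsen. Almost optimal tensor sketch. arXiv:1909.01821, 2019.
\bibitem{AC} N.~Ailon and B.~Chazelle. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{AL} N.~Ailon and E.~Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. \emph{Discrete Comput. Geom.} 42, 2009.
\bibitem{BKW} S.~Bamberger, F.~Krahmer and R.~Ward. Johnson-Lindenstrauss embeddings with Kronecker structure. arXiv:2106.13349, 2021.
\bibitem{BBK} C.~Battaglino, G.~Ballard and T.~G. Kolda. A practical randomized CP tensor decomposition. \emph{SIAM J. Matrix Anal. Appl.} 39, 2018.
\bibitem{BT} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 2008.
\bibitem{BM} L.~Beretta and C.~Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.
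\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BDJR} S.~Brugiapaglia, S.~Dirksen, H.~C. Jung and H.~Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994, 2020.
\bibitem{BIK} W.~Burstein, A.~Iosevich and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
\bibitem{Haa} U.~Haagerup. The best constants in the Khintchine inequality. \emph{Studia Math.} 70, 1981.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{JKW} R.~Jin, T.~G. Kolda and R.~Ward. Faster Johnson-Lindenstrauss transforms via Kronecker products. arXiv:1909.04801, 2019.
\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
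\bibitem{KMN} D.~Kane, R.~Meka and J.~Nelson. Almost optimal explicit Johnson-Lindenstrauss families. \emph{APPROX-RANDOM}, 628--639, 2011.
\bibitem{KW} F.~Krahmer and R.~Ward. New and improved Johnson-Lindenstrauss embeddings via the restricted isometry property. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{MB} O.~A. Malik and S.~Becker. Guarantees for the Kronecker fast Johnson-Lindenstrauss transform using a coherence and sampling argument. arXiv:1911.08424, 2019.
\bibitem{Nov} A.~B.~J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{SX} M.~Sun and Z.~Xu. Hadamard transforms for dimension reduction. arXiv:2610.25762, 2026.
\bibitem{Y} Y.~Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.
\end{thebibliography}
\end{document}
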